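# Multilevel Partitioning Is a Linear-Time Approximation Scheme on Quasi-Uniform Meshes

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilevel algorithms are the standard tool for partitioning finite element meshes. Karypis and Kumar estimated that each coarsening level worsens the best cut by a small constant factor, a loss that compounds over the levels. We show that a different coarsening makes the losses summable. Our results cover shape-regular, quasi-uniform meshes of a fixed Lipschitz polyhedron in any fixed dimension $d\ge2$, with edge weights in a fixed range. For every fixed $\varepsilon>0$ and every $p$, a randomized multilevel algorithm divides an $n$-vertex mesh into $p$ parts of at most $\lceil n/p\rceil$ vertices. Its expected edge-cut is at most $1+\varepsilon$ times the minimum, and its expected running time is $O(n)$. It uses no coordinates. The same guarantees hold for total communication volume and for balanced vertex separators. The coarsening is guided by local minimum cuts, and its constants are too large for practical use. We also give a weighted three-dimensional mesh on which heavy-edge matching loses a factor $\Omega(n^{1/3})$.

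**Keywords:** Multilevel Partitioning, Finite Element Meshes, Approximation Schemes, Vertex Separators.

## 1 Introduction

A parallel finite element computation begins by dividing the $n$ vertices of a mesh among $p$ processors. Each processor should receive at most $\lceil n/p\rceil$ vertices. The *edge-cut*, which is the total weight of the edges between different processors, should be as small as possible. Direct solvers pose the companion problem of finding a small balanced vertex separator. In both settings the largest instances are three-dimensional.

These problems are usually solved by multilevel algorithms [6, 16, 20]. Such an algorithm merges vertices until the graph is small, partitions the small graph, and carries the partition back. Karypis and Kumar [19] asked why a good partition of the small graph should be good for the mesh. Under assumptions on the separators and degrees of the coarse graphs, they estimated that a level of random matching increases the edge-cut by a factor of about 1.18 in two dimensions and 1.15 in three. Over logarithmically many levels, this amounts to a power of $n$. They concluded, partly from experiments, that multilevel partitions are often close to optimal. To our knowledge, no polynomial-time algorithm of any kind has been proved to come within $1+\varepsilon$ of the optimum on three-dimensional meshes.

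In this paper we give such an algorithm. It is multilevel and runs in expected linear time. It applies to bounded-degree graphs that look, up to bounded distortion, like a $d$-dimensional lattice, with edge weights in a bounded range. These include shape-regular, quasi-uniform meshes of a fixed Lipschitz polyhedron, also with higher-order elements or several unknowns per node. Strongly graded meshes are not covered.

For fixed $\varepsilon$, the algorithm coarsens the mesh to $O(p)$ vertices. It then finds a partition that meets the bound $\lceil n/p\rceil$ exactly and has expected edge-cut within $1+\varepsilon$ of the minimum (Theorems 1 and 2). The number $p$ is part of the input, and the time bound does not depend on it. The same method gives an approximation scheme for balanced vertex separators (Theorem 4). Heavy-edge matching cannot replace our coarsening (Theorem 3).

Section 2 outlines the algorithm and compares it with earlier work. Section 3 gives the details and the proofs. Section 4 discusses the limits of the results.

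## 2 Multilevel Graph Partitioning

The algorithm has the usual three phases. A vertex of a coarse graph is a set of original vertices, called a *multinode*. Our multinodes need not be connected.

**Coarsening Phase.** We construct graphs $G=G_0,G_1,G_2,\dots$. At level $j$ the mesh is divided into random blocks, and each block into a few groups. For every assignment of the groups to two sides, we compute a minimum cut of the block in $G_{j-1}$, with a penalty for disobeying the assignment. Vertices that none of these cuts separates are merged. The loss at level $j$ decays like $2^{-j}$, apart from a final level that loses $O(\varepsilon)$. The blocks grow so quickly that the work per level also decays.

**Initial Partitioning Phase.** The coarsest graph is divided into districts with boundedly many multinodes. After rounding, the districts are of boundedly many types. An integer program of constant dimension decides how to cut each district and how to pack the pieces into $p$ parts. Overfull parts are allowed, at a price.

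**Uncoarsening Phase.** The partition is projected to $G$, and a few compact sets of vertices are moved to remove the overflow. There is no other refinement.

### 2.1 Comparison with Other Partitioning Schemes

For general graphs, Räcke [25] approximates minimum bisection within $O(\log n)$. When $p$ is part of the input, exact balance admits no finite approximation factor unless P = NP [3]. Feldmann [9] showed that a factor $n^c$ remains NP-hard for every $c<1/2$ even on two-dimensional grid graphs without holes. Thus some regularity of the domain is necessary for our result. If parts may exceed their size by a factor $1+\varepsilon$, a logarithmic approximation is possible [10].

Fox, Klein and Mozes [11] gave a bicriteria approximation scheme for planar bisection. Le's recent embedding into graphs of logarithmic treewidth [22] is a general tool for approximation schemes on planar and minor-free graphs. These methods do not reach three-dimensional meshes, which contain arbitrarily large clique minors.

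For meshes, geometric and spectral methods [24, 27, 28] produce cuts of the right order of magnitude. On our class this gives a constant factor, but not $1+\varepsilon$. The linear-time multilevel algorithm of [13] has a guarantee on time only.

Several of our tools are borrowed:

- Improving a rough cut by a flow computation is due to Andersen and Lang [2], among others, and is used in multilevel codes [26].
- Merging the vertices that a list of cuts does not separate is the mimicking network construction of [14].
- Our groups play the role of Arora's portals [4].
- We use random ball carving [7], hierarchies of nets [15], rapidly growing scales [17], shifting [18], and rounding of fragment sizes as in [3, 10].
- Lemma 2 is a quantitative, discrete form of the fact that almost every boundary point of a finite-perimeter partition touches only two parts [1]. Summing over scales along random lines follows Cheeger, Kleiner and Naor [8]. Finite-perimeter methods were applied to limits of graph cuts in [12].

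## 3 Analysis

The analysis rests on two properties of an arbitrary partition of a mesh. First, apart from a few vertices, a small ball lies in one part. A partition can therefore be described, near the boundary of a block, by one label per group. Second, at most scales and apart from very few vertices, a ball meets only two parts. The problem inside a block is therefore an ordinary minimum cut problem, however many parts there are. Since a block has few groups, all these problems can be solved in advance.

### 3.1 Definitions and Assumptions

Let $G=(V,E)$ have $n$ vertices. Distances, balls $B(v,r)$ and diameters of vertex sets refer to the number of edges on shortest paths in $G$. We fix integers $d\ge2$ and $\Lambda\ge2$, known to the algorithm. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$ and $\Lambda$. Those in $O_\varepsilon(\cdot)$ may also depend on $\varepsilon\in(0,1)$.

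**Assumption 1 (Bounded Geometry)** *The graph $G$ is connected and has maximum degree at most $\Lambda$. There is an integer $L$ with $n\le\Lambda L^d$ such that every vertex $v$ has a **chart**. This is a map $\psi:\{1,\dots,L\}^d\to V$ satisfying*
$$|a-b|/\Lambda-\Lambda\;\le\;\operatorname{dist}(\psi(a),\psi(b))\;\le\;\Lambda|a-b|$$
*for all $a,b$, such that every vertex of $B(v,L/\Lambda)$ is within distance $\Lambda$ of the image of $\psi$.*

The charts are used only in proofs. A shape-regular, quasi-uniform triangulation of a Lipschitz polyhedron, with mesh size $h$, satisfies the assumption with $\Lambda$ independent of $h$. Indeed, the closed domain is covered by finitely many relative neighborhoods that are bi-Lipschitz images of a cube. Graph distance is comparable to Euclidean distance divided by $h$, up to an additive constant. Take $L=\lceil1/h\rceil$ and send each lattice point to the mesh vertex nearest to its image.

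To treat several objectives together, we charge for hyperedges.

**Assumption 2 (Local Costs)** *We are given a family of vertex sets, called hyperedges, each of diameter at most $\Lambda$ and weight $w_e\in[1,\Lambda]$. Every vertex lies in at most $\Lambda$ hyperedges. Every edge of $G$ is contained in a hyperedge.*

A *labeling* is a map $x$ from $V$ to a set of labels. Its cost is
$$\operatorname{cut}(x)=\sum_e w_e\,\bigl(|x(e)|-1\bigr).$$
If the hyperedges are the edges of $G$, this is the edge-cut. If they are the closed neighborhoods, with unit weights, it is the total communication volume.

We write $\operatorname{cut}_U$ for the sum over the hyperedges contained in $U$. Relabeling a vertex changes the term of each hyperedge $e$ containing it by at most $w_e$. Merging labels increases no term. A partition *splits* a hyperedge if no class contains it. For vertex weights $\beta$, we write $\beta(x\ne y)$ for the weight of the vertices at which $x$ and $y$ differ.

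A chart is $O(1)$-to-one. Counting lattice points, and using $n\le \Lambda L^d$ for large radii, gives
$$\Omega(\min(r,L)^d)\le|B(v,r)|\le O(r^d)\qquad(r\ge1). \tag{1}$$
Hence $n=\Theta(L^d)$ and $G$ has diameter $O(L)$. A set with pairwise distances at least $\rho$ is called *$\rho$-separated*. By (1), it has $O(1+(r/\rho)^d)$ points in a ball of radius $r$, and $O(1+n/\rho^d)$ points in all.

**Lemma 1 (Random Cells)** *Given $U\subseteq V$ and $r\ge1$, we can sample a partition of $U$ into cells of diameter at most $r$ such that vertices at distance $D$ are separated with probability $O(D/r)$. There are $O(1+n/r^d)$ cells, and a ball of radius $r'\ge r$ meets $O((r'/r)^d)$ of them. The time is $O(n)$, and it is $O(r^d)$ if $U$ has diameter $O(r)$.*

**Proof.** Greedily choose a maximal $r/4$-separated set of centers in $U$. Choose $\tau$ uniformly from $[r/4,r/2]$. Assign each vertex of $U$ to the first center within distance $\tau$. Two vertices are separated only if $\tau$ lies between their distances to one of $O(1)$ nearby centers. The bounds on the number of cells follow from (1). Each breadth-first search from a center takes time $O(r^d)$, and every vertex is reached by $O(1)$ searches. ■

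We call this a partition *at scale $r$*. The next lemma contains the two properties described at the start of this section.

**Lemma 2 (Interfaces)** *For every labeling $x$ there are sets $X_r,Y_r\subseteq V$, indexed by $r=1,2,4,\dots$, such that*
$$|X_r|=O(r\operatorname{cut}(x)),\qquad \sum_r \frac{|Y_r|}{r}=O(\operatorname{cut}(x)),$$
*and the following holds. If $U$ has diameter at most $r$, then $x$ takes at most one value on $U\setminus X_r$ and at most two values on $U\setminus Y_r$.*

**Proof.** Let $T\ge2\Lambda$ be a large constant, and let $\bar r$ be the largest power of two with $T\bar r\le L$. We may assume $\bar r\ge8$. Otherwise $n=O(1)$, and we take all the sets to be $V$, or to be empty if $x$ is constant.

Let $Z$ be the set of vertices within distance $\Lambda$ of a vertex with another label. Then $|Z|=O(\operatorname{cut}(x))$. Fix the charts of the $O(1)$ vertices in a maximal $L/(2\Lambda)$-separated set. Every set of diameter at most $\bar r$ lies within distance $\Lambda$ of the image of one of them.

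Consider one chart $\psi$. Tile $[0,L]^d$ by unit cubes $q_a$, one for each lattice point $a$, and put $f=x(\psi(a))$ on $q_a$. Extend $f$ to $[-L,2L]^d$ by reflection. Let $\Gamma$ be the union of the unit faces across which $f$ changes. If adjacent lattice points have different labels, their images lie in $Z$. Thus $\Gamma$ has area $|\Gamma|=O(\operatorname{cut}(x))$.

For $z\in[0,L]^d$ and $R\le L$, let $\theta_R(z)$ be the fraction of the Euclidean ball of radius $R$ about $z$ on which $f=f(z)$. We ignore sets of measure zero.

Suppose $\theta_R(z)<0.9$. For at least a tenth of the unit vectors $u$, the segment $[z,z+Ru]$ meets $\Gamma$. For fixed $u$, the points $z$ with this property have volume at most $R|\Gamma|$. Hence
$$\operatorname{vol}\{\theta_R<0.9\}\le10R|\Gamma|. \tag{2}$$

Next, consider the line through $z$ with direction $u$. Let $\ell_u(z)$ be the distance between the nearest points of $\Gamma$ on the two sides of $z$, or $\infty$ if one of them does not exist. Along a line that meets $\Gamma$ in $k$ points, the integral of $1/\ell_u$ is at most $k$. Integrating over parallel lines gives $\int dz/\ell_u(z)\le|\Gamma|$.

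Suppose $\theta_R(z)<0.4$. For at least a fifth of the vectors $v$ in the ball of radius $R$, both $f(z+v)$ and $f(z-v)$ differ from $f(z)$. So $\ell_u(z)\le2R$ for at least a fifth of the directions. Summing over $R=T,2T,4T,\dots,T\bar r$, we obtain
$$\sum_R\frac{\operatorname{vol}\{\theta_R<0.4\}}{R}\le5\,\mathbb E_u\!\int\!\sum_{R\ge\ell_u(z)/2}\frac1R\,dz\le20\,\mathbb E_u\!\int\!\frac{dz}{\ell_u(z)}\le20|\Gamma|. \tag{3}$$

Let $r\le\bar r$. Put a vertex in $X_r$ if it lies in $Z$, or if for some fixed chart it is within distance $\Lambda$ of a point $\psi(a)$ with $\theta_{Tr}<0.9$ throughout $q_a$. Define $Y_r$ in the same way with $0.4$. The size bounds for these scales follow from (2), (3) and $\sum_r|Z|/r\le2|Z|$.

Now let $U$ have diameter at most $r$, and take a chart that covers it. Each $v\in U\setminus X_r$ has a representative point $z$ with $f(z)=x(v)$ and $\theta_{Tr}(z)\ge0.9$. The representatives are within distance $O(r)$ of each other. For large $T$, any two of their balls of radius $Tr$ share 99% of their volume. Two distinct labels would then occupy fractions at least $0.9$ and $0.89$ of one ball, which is impossible. Likewise, three distinct labels on $U\setminus Y_r$ would occupy fractions at least $0.4$, $0.39$ and $0.39$ of one ball.

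Finally let $r>\bar r$. If $X_{\bar r}$ contains a ball of radius $\bar r/4$, then $n=O(|X_{\bar r}|)$, and we put $X_r=Y_r=V$. Otherwise every vertex is within distance $\bar r/4$ of a vertex outside $X_{\bar r}$. By connectivity, all vertices outside $X_{\bar r}$ then have the same label, and we put $X_r=Y_r=X_{\bar r}$. In both cases these sets have size $O(\bar r\operatorname{cut}(x))$, which gives the remaining bounds. ■

For other real $r\ge1$, we define $X_r$ by rounding $r$ up to a power of two. Note that the bound on $Y_r$ is a sum over all scales. At a typical scale, $Y_r$ is therefore much smaller than the bound for $X_r$.

**Lemma 3 (Size of the Cut)** *Fix $\alpha<1$. If every label of $x$ is used at most $s\le\alpha n$ times, then $\operatorname{cut}(x)=\Omega(n/s^{1/d})$, with a constant that also depends on $\alpha$.*

**Proof.** By (1), there is $r=O(s^{1/d})$ such that every ball of radius $r/2$ has at least $\min(2s,n)$ vertices. At most $s$ vertices of such a ball lie outside $X_r$. So a fraction at least $\min(1/2,1-\alpha)$ lies in $X_r$. These balls have equal sizes up to constant factors, and double counting gives $|X_r|=\Omega(n)$. Now apply Lemma 2. ■

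### 3.2 Edge-Cut Analysis

#### 3.2.1 Coarsening

Call a labeling *coarse* if it is constant on every multinode. The following theorem is the counterpart of the level-by-level estimate in [19].

**Theorem 1 (Coarsening)** *Suppose Assumptions 1 and 2 hold, and let $1\le r\le n^{1/d}$. In expected time $O_\varepsilon(n)$ we can sample a partition of $V$ into multinodes such that every ball of radius $r$ meets $O_\varepsilon(1)$ of them. For every labeling $x$ there is a coarse labeling $y$, which depends on the sample and uses only labels of $x$, such that*
$$\mathbb E\Bigl[\operatorname{cut}(y)+\tfrac1r\,\bigl|\{v:y(v)\ne x(v)\}\bigr|\Bigr]\le(1+\varepsilon)\operatorname{cut}(x).$$

We first choose the scales. Let $\delta$ be a power of two that is a sufficiently small multiple of $\varepsilon$. If $r<2^{1/\delta}/\delta$, singleton multinodes suffice, so assume otherwise. Round the weights up to multiples of $\delta$. This changes costs by a factor at most $1+\delta$.

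Choose $r^*$ uniformly among the $1/\delta$ largest powers of two not exceeding $r$. Sample a partition of $V$ at scale $r^*$, and call its cells *regions*.

Let $K\ge2$ be an integer constant fixed in Lemma 4, and put $A=(2K)^d$. Let $K'$ be a sufficiently large integer constant. Define
$$r_0=1,\qquad r_1=2^{K'\delta^{-d}},\qquad r_{j+1}=r_j^A\quad(j\ge1).$$
Let $t$ be the last index with $r_t\le\delta r^*$. Discard the later terms and set $r_{t+1}=r^*$. Put
$$\rho_j=\delta(2K)^{-j}r_j\quad(1\le j\le t),\qquad \rho_{t+1}=\delta r^*.$$
For large $K'$, we have $\rho_j\ge r_{j-1}$ for all $j$.

**Lemma 4 (Nested Blocks)** *In time $O_\varepsilon(n)$ we can sample nested partitions $\mathcal B_0,\dots,\mathcal B_{t+1}$ of $V$ into blocks, running from the singletons to the regions, with these properties for $1\le j\le t+1$.*

*(a) Each block of $\mathcal B_j$ has diameter at most $r_j$. It is divided into at most $N_j=O((r_j/\rho_j)^d)$ groups. Each group has diameter at most $\rho_j$ and is a union of blocks of $\mathcal B_{j-1}$.*

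*(b) Given $r^*$, a hyperedge is split by $\mathcal B_j$ with probability $O(K^j/r_j)$ if $j\le t$, and $O(1/r^*)$ if $j=t+1$.*

**Proof.** To avoid searching all of $G$ at each level, we maintain a smaller graph $H_j$ on a vertex set $P_j$, with shortest-path metric $d_j$. Start with $H_0=G$. For $1\le j\le t$, let $P_j$ be a maximal $r_j/16$-separated subset of $P_{j-1}$ under $d_{j-1}$. Put $D_j=2^jr_j$. Join two points of $P_j$ whenever their $d_{j-1}$-distance is at most $D_j$, by an edge of that length.

Edges of $H_{j-1}$ have length at most $D_j/4$. Consider a shortest path of length $\ell$ in $H_{j-1}$ between two points of $P_j$. Cut it into segments of length at most $3D_j/4$, all but the last of length at least $D_j/2$. Move each interior breakpoint to a nearest point of $P_j$. The result is a walk in $H_j$, longer by at most $(2\ell/D_j)(r_j/8)$. Thus $d_{j-1}\le d_j\le(1+2^{-j}/4)d_{j-1}$ on $P_j$, and so
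$$\operatorname{dist}\le d_j\le2\operatorname{dist}.$$
In particular, $|P_j|=O(n/r_j^d)$, and $H_j$ has maximum degree $O(2^{jd})$.

Choose $\tau_j$ uniformly from $[r_j/16,r_j/8]$. Assign each point of $P_{j-1}$ to the first point of $P_j$ within $d_{j-1}$-distance $\tau_j$. Composing these assignments gives every vertex a level-$j$ center in $P_j$, within distance $r_j/4$. A block of $\mathcal B_j$ consists of the vertices with a given level-$j$ center and a given region.

Two vertices of a hyperedge have level-$(j-1)$ centers at distance $O(r_{j-1})$. If these centers differ, the argument of Lemma 1 shows that the level-$j$ centers differ with conditional probability $O(r_{j-1}/r_j)$. The constant here depends only on $d$ and $\Lambda$. We choose $K$ to exceed it. By induction the level-$j$ centers differ with probability $O(K^j/r_j)$. The regions split a hyperedge with probability $O(1/r^*)$. This proves (b).

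For the groups at level $j\le t+1$, take a maximal $\rho_j/4$-separated subset of $P_{j-1}$ under $d_{j-1}$. Assign each point of $P_{j-1}$ to a nearest member of this subset. Divide each block according to the member assigned to the level-$(j-1)$ center. Every vertex is within $\rho_j/4+r_{j-1}/4\le\rho_j/2$ of its member. Together with (1), this proves (a).

All steps at level $j$ use truncated shortest-path searches in $H_{j-1}$, which reach each point $O(2^{jd})$ times. They take time $2^{O(j)}(n/r_{j-1}^d)\log r_j$. Each block is stored as a list of blocks of the previous level. The total time is $O_\varepsilon(n)$. ■

We use two algorithmic results below. A minimum two-way cut in a hypergraph reduces to a minimum cut in a directed network of linear size [21]. In a network with $m$ arcs and integer capacities at most $W$, a minimum cut can be found deterministically in time $m^{1+o(1)}\log W$ [5].

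**Proof of Theorem 1.** For $1\le j\le t+1$, define
$$\beta_j(v)=\frac1{r_j}+\sum_{e\ni v,\ e\text{ split by }\mathcal B_j}w_e .$$
The multinodes of $G_0$ are the single vertices. To construct $G_j$, consider a block $B\in\mathcal B_j$. There are at most $2^{N_j}$ maps $\sigma:B\to\{0,1\}$ that are constant on groups. For each of them, compute a labeling $y_\sigma:B\to\{0,1\}$ that minimizes
$$\operatorname{cut}_B(y)+\beta_j(y\ne\sigma) \tag{4}$$
among the labelings constant on the multinodes of $G_{j-1}$. This is a minimum cut problem. Two vertices belong to the same multinode of $G_j$ if they lie in the same block and every $y_\sigma$ agrees on them. Hyperedges inside a multinode are dropped. The output is $G_{t+1}$.

*Size.* A region contains at most $2^{2^{N_{t+1}}}$ multinodes, where $N_{t+1}=O(\delta^{-d})$. Since $r\le2^{1/\delta}r^*$, a ball of radius $r$ meets $O_\varepsilon(1)$ regions.

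*Quality.* Fix $x$ and the sets of Lemma 2. In a region $Q$, choose labels $\ell_0,\ell_1$ of $x$, possibly equal, that include all values of $x$ on $Q\setminus Y_{r^*}$. Define $z:Q\to\{0,1\}$ by $z(v)=1$ exactly when $x(v)=\ell_1$. Then $\operatorname{cut}_Q(z)\le\operatorname{cut}_Q(x)$, and $x(v)=\ell_{z(v)}$ outside $Y_{r^*}$.

On each level-$j$ group in $Q$, the labeling $z$ is constant outside $X_{\rho_j}$. So there is a map $\sigma_j$, constant on these groups, that agrees with $z$ outside $X_{\rho_j}$.

We claim that every block $B\in\mathcal B_j$ inside $Q$ has a labeling $y_j:B\to\{0,1\}$, constant on the multinodes of $G_j$, such that
$$\operatorname{cut}_B(y_j)+\beta_j(y_j\ne z)\le\operatorname{cut}_B(z)+2\sum_{i=1}^{j}\beta_i(B\cap X_{\rho_i}). \tag{5}$$
We use induction on $j$. Let $y'=z$ if $j=1$. Otherwise let $y'$ combine the labelings $y_{j-1}$ of the blocks inside $B$.

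Consider the hyperedges inside $B$ that are split by $\mathcal B_{j-1}$. Their total weight at a vertex $v$ is at most $\beta_{j-1}(v)-\beta_j(v)$. Hence their cost under $y'$ exceeds their cost under $z$ by at most $(\beta_{j-1}-\beta_j)(y'\ne z)$. Summing (5) over the smaller blocks gives
$$\operatorname{cut}_B(y')+\beta_j(y'\ne z)\le\operatorname{cut}_B(z)+2\sum_{i<j}\beta_i(B\cap X_{\rho_i}).$$
This inequality is trivial when $j=1$. Take $y_j=y_{\sigma_j}$. Since $y'$ is a candidate in (4),
$$\begin{aligned}\operatorname{cut}_B(y_j)+\beta_j(y_j\ne z)&\le\operatorname{cut}_B(y')+\beta_j(y'\ne\sigma_j)+\beta_j(z\ne\sigma_j)\\&\le\operatorname{cut}_B(y')+\beta_j(y'\ne z)+2\beta_j(B\cap X_{\rho_j}).\end{aligned}$$
This proves (5).

In each region put $y(v)=\ell_{y_{t+1}(v)}$. Wherever $y\ne x$, either $y_{t+1}\ne z$ or the vertex lies in $Y_{r^*}$. The quantity $\beta_{t+1}(y\ne x)$ pays both for the change in cost of the hyperedges split by the regions and for the term $|\{y\ne x\}|/r$. Summing (5) over the regions yields
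$$\operatorname{cut}(y)+\frac{|\{y\ne x\}|}{r}\le\operatorname{cut}(x)+\beta_{t+1}(Y_{r^*})+2\sum_{j=1}^{t+1}\beta_j(X_{\rho_j}). \tag{6}$$

Given $r^*$, the sets on the right are fixed. By Lemmas 2 and 4, the $j$th summand has expectation
$$O(K^j\rho_j/r_j)\operatorname{cut}(x)=O(\delta2^{-j})\operatorname{cut}(x)$$
for $j\le t$, and $O(\delta)\operatorname{cut}(x)$ for $j=t+1$. Moreover,
$$\mathbb E\,\beta_{t+1}(Y_{r^*})=O\bigl(\mathbb E\,|Y_{r^*}|/r^*\bigr)=O(\delta)\operatorname{cut}(x),$$
because $r^*$ is uniform among $1/\delta$ scales. The expected loss is therefore $O(\delta)\operatorname{cut}(x)$, as required.

*Time.* Comparison with a constant labeling in (4) gives $\operatorname{cut}_B(y_\sigma)\le\beta_j(B)$. Thus at most $(1+2^{N_j})\beta_j(V)$ hyperedges survive in $G_j$. Since $G$ is connected, every multinode other than $V$ meets a surviving hyperedge. For $1\le j\le t$, the expected size of $G_j$ is therefore $O(2^{N_j}K^jn/r_j)$.

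Level 1 has blocks of size $O_\varepsilon(1)$ and takes time $O_\varepsilon(n)$. For $j\ge2$, we form the problems (4) from $G_{j-1}$, storing the number of vertices in each multinode. Each network has $O(r_j^d)$ arcs and, after scaling, integer capacities at most $r_j^{O(1)}$. The expected time at level $j$ is thus
$$O\bigl(2^{N_j+N_{j-1}}K^j\,n/r_{j-1}\bigr)\cdot r_j^{o(1)}.$$
We have $r_j\le r_{j-1}^{A+1}$ and $N_j=O(A^j\delta^{-d})$, while $\log_2r_{j-1}=A^{j-2}K'\delta^{-d}$. For large $K'$ the bound is $O(n/\sqrt{r_{j-1}})$. These terms sum to $O(n)$. ■

Equation (6) shows why the losses do not compound. Every level is compared with the original labeling $x$, and its error is confined to a set that the random block boundaries rarely touch.

#### 3.2.2 Restoring the Balance

Let $ps\ge n$. The *overflow* of a labeling $y:V\to\{1,\dots,p\}$ is
$$\operatorname{over}(y)=\sum_i\max\bigl(0,|y^{-1}(i)|-s\bigr).$$

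**Lemma 5 (Rebalancing)** *Given $y$ and $\rho\ge1$, in time $O(n+p\rho^d)$ we can sample a labeling $y'$ without overflow that has the following property. The expected number of hyperedges containing two vertices with equal labels under $y$ and different labels under $y'$ is*
$$O\bigl(\operatorname{over}(y)/\rho+p\rho^{d-1}\bigr).$$

**Proof.** We first show how to *divide* a set $U$ of diameter at most $\rho$ into two sets of prescribed sizes. If $\rho<2$, do so arbitrarily. Otherwise partition $U$ at scale $\rho/2$. Put whole cells into the first set as long as they fit, and divide the next cell recursively. The partition separates vertices of $O(\rho^{d-1})$ hyperedges in expectation. Since $d\ge2$, the whole recursion also affects $O(\rho^{d-1})$ hyperedges in expectation. It takes time $O(\rho^d)$.

Now partition $V$ at scale $\rho$. A *chunk* is a nonempty intersection of a cell with a part of $y$. Consider a part $S$ with $s+b$ vertices, where $b>0$. Arrange its chunks as consecutive intervals on a cycle of $|S|$ positions, and choose a uniformly random arc of $b$ positions. Remove from each chunk as many vertices as the arc covers. This requires at most two divisions. Given the cells, a chunk is touched by the arc with probability $O((b+\rho^d)/|S|)$.

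List the removed sets, and use them in order to fill the parts that have room. There is enough room because $ps\ge n$. This requires at most $p$ further divisions.

Suppose two vertices of a hyperedge had the same label and now have different labels. If they lie in one chunk, a division separated them. Such hyperedges number $O(p\rho^{d-1})$ in expectation. Otherwise the cells split the hyperedge, and one of the two vertices lies in a touched chunk. For each overfull part $S$, the expected number of these hyperedges is
$$|S|\cdot O(1/\rho)\cdot O\bigl((b+\rho^d)/|S|\bigr)=O(b/\rho+\rho^{d-1}).$$
Summing over the overfull parts completes the proof. ■

Only the hyperedges counted in Lemma 5 can become more expensive. Hence there is a constant $K_1\ge1$ such that
$$\mathbb E\operatorname{cut}(y')\le\operatorname{cut}(y)+K_1\bigl(\operatorname{over}(y)/\rho+p\rho^{d-1}\bigr). \tag{7}$$

#### 3.2.3 Partitioning the Coarsest Graph

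**Theorem 2 (Approximation Scheme)** *Suppose Assumptions 1 and 2 hold, and let $2\le p\le n$. Let $\mathrm{OPT}$ be the minimum cost of a partition into $p$ parts with at most $\lceil n/p\rceil$ vertices each. In expected time $O_\varepsilon(n)$, with a constant independent of $p$, we can compute such a partition of expected cost at most $(1+\varepsilon)\mathrm{OPT}$.*

**Proof.** Put $s=\lceil n/p\rceil$ and $R=s^{1/d}$. Then $s\le2n/3$ and $ps\le2n$. By Lemma 3, $\mathrm{OPT}=\Omega(n/R)$. It therefore suffices to achieve expected cost $(1+\varepsilon)\mathrm{OPT}+O(\varepsilon n/R)$, and then to rescale $\varepsilon$.

*Pricing the overflow.* Let $\rho=\varepsilon R$. If $\rho\ge K_1$, apply Theorem 1 with $r=\rho/K_1$, and put $\lambda=1/r$. Otherwise keep singleton multinodes and put $\lambda=\Lambda^2$. In both cases $\lambda=O(1/(\varepsilon R))$. Define
$$\Phi(y)=\operatorname{cut}(y)+\lambda\operatorname{over}(y).$$

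Any $y$ can be turned, in time $O(n)$, into a balanced labeling of expected cost at most $\Phi(y)+O(\varepsilon n/R)$. In the first case this follows from (7). In the second case, move the excess vertices one at a time.

If $x$ is an optimal balanced labeling, then $\operatorname{over}(y)\le|\{y\ne x\}|$. So the minimum of $\Phi$ over coarse labelings has expectation at most $(1+\varepsilon)\mathrm{OPT}$. It remains to find this minimum within $O(\varepsilon n/R)$.

*Districts.* Partition $V$ at scale $R/\varepsilon$ into $O(p)$ *districts*, and split the multinodes along them. All previously coarse labelings remain coarse. Each district contains $O_\varepsilon(1)$ multinodes, so there are $O_\varepsilon(p)$ in total. The districts split $O(\varepsilon n/R)$ hyperedges in expectation. Each of these costs $O(1)$ under any labeling, so we may ignore them.

Let $\kappa>0$ be a small constant depending on $\varepsilon$, and put $u=\max(1,\lfloor\kappa s\rfloor)$. A *configuration* of a district partitions its multinodes into *fragments*. It also gives each fragment $F$ a *declared size* $a(F)$, a multiple of $u$ between $0$ and $s$. Its cost is the cut of the fragment labeling inside the district, plus
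$$\lambda\sum_F\max(0,|F|-a(F)),$$
where $|F|$ counts original vertices. A district has $O_\varepsilon(1)$ configurations, and we evaluate them all in total time $O_\varepsilon(n)$.

A *plan* chooses a configuration for every district. It also assigns the fragments to $p$ parts so that the declared sizes in each part sum to at most $s$. The labeling defined by a plan has $\Phi$ at most the total cost of its configurations, apart from the ignored hyperedges.

Conversely, a coarse labeling $y$ gives a plan. Intersect its parts with the districts to obtain fragments. Declare their true sizes, reduce the declarations in each overfull part by its overflow, and round them down to multiples of $u$. The rounding loses at most $\kappa s$ per fragment. The plan therefore costs at most
$$\Phi(y)+\lambda\kappa s\cdot O_\varepsilon(p)=\Phi(y)+\kappa\,O_\varepsilon(n/R).$$
We choose $\kappa$ so that the last term is at most $\varepsilon n/R$.

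*Finding the best plan.* Every district has a configuration with one fragment of declared size zero. It costs $O_\varepsilon(R^{d-1})$, and switching to it keeps any plan feasible. Discard the configurations that cost more than this one. Round the remaining costs up to multiples of $\varepsilon R^{d-1}$. This changes the cost of a plan by $O(\varepsilon pR^{d-1})=O(\varepsilon n/R)$.

The *signature* of a configuration is its rounded cost together with its multiset of positive declared sizes. The *type* of a district is its set of available signatures. A *pattern* is a multiset of positive declared sizes with sum at most $s$. There are $O_\varepsilon(1)$ signatures, types and patterns.

Introduce a nonnegative integer variable for the number of districts of each type that use each available signature. Introduce another for the number of parts that use each pattern. The constraints say that:

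- every district uses one signature;
- at most $p$ parts are used;
- for each positive size, the patterns hold exactly as many fragments of that size as the signatures produce.

The objective is the total rounded cost. Solutions correspond to plans, with the fragments of declared size zero placed in any part.

An integer program with a fixed number of variables can be solved in time polynomial in its encoding length [23]. Here that length is $O_\varepsilon(\log n)$. We turn an optimal solution into a labeling, project it to $G$, and rebalance. ■

#### 3.2.4 Heavy-Edge Matching on 3D Meshes

Heavy-edge matching [19, 20] visits the vertices in random order. It matches each unmatched vertex along its heaviest edge to an unmatched neighbor. The next example, a weighted mesh with three unknowns per node, shows that this rule cannot give Theorem 1. It does not contradict the conditional analysis in [19].

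**Theorem 3 (Heavy-Edge Matching)** *There are arbitrarily large graphs satisfying Assumption 1 with $d=3$ and a fixed $\Lambda$, with edge weights in $[1,2]$, that have the following properties. The minimum bisection has edge-cut $O(n^{2/3})$. After $\frac13\log_2(n/3)$ or more levels of heavy-edge matching, every coarse cut with at least $n/3$ original vertices on each side has weight at least $2n/27$.*

**Proof.** Let $m=2^k$. The vertices are the pairs $(a,i)$ with $a\in\{1,\dots,m\}^3$ and $i\in\{1,2,3\}$, so $n=3m^3$. The three vertices at a point form a triangle of unit weights. Join $(a,i)$ to $(a+e_i,i)$ with weight $1+1/(1+\nu)$, where $e_i$ is the $i$th unit vector and $2^\nu$ is the largest power of two dividing $a_i$. The map $a\mapsto(a,1)$ is a chart. A middle plane gives a bisection of weight at most $2m^2$.

We claim that after $j\le k$ levels the multinodes are the dyadic segments of length $2^j$ along the axis-parallel lines. Segments in different directions are joined by weight at most 1. For $j<k$, the edge from a segment to its dyadic sibling has $\nu=j$. The edge at its other end, if present, has larger $\nu$. So the sibling edge is the unique heaviest edge of both segments, and siblings are matched in every visiting order. After $k$ levels, each line is one multinode.

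Consider a two-way labeling that is constant on lines. Let $\eta$ be the fraction of points whose three vertices do not all agree. For independent uniform points $a,b$, each of
$$a,\qquad(b_1,a_2,a_3),\qquad(b_1,b_2,a_3),\qquad b$$
is uniform. If the vertices agree at each of these four points, all vertices at $a$ and $b$ have the same label. Two independent uniform vertices thus have different labels with probability at most $4\eta$. Balance makes this probability at least $4/9$, so $\eta\ge1/9$. Each disagreeing triangle costs 2, for a total of at least $2m^3/9=2n/27$. ■

### 3.3 Vertex Separator Analysis

Fix $\alpha\in[1/2,1)$. An *$\alpha$-separator* is a set $S$ such that $V\setminus S$ can be divided into two sets, each of at most $\lceil\alpha n\rceil$ vertices, with no edge between them. In [19], a coarse separator is projected and its unnecessary vertices are then dropped. Here the hyperedges make the coarse cost equal to the size of the separator it defines.

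**Theorem 4 (Vertex Separators)** *Suppose Assumption 1 holds, and fix $\alpha\in[1/2,1)$ and $\varepsilon>0$. In expected time $O(n)$, with a constant depending on $d,\Lambda,\alpha,\varepsilon$, we can compute an $\alpha$-separator whose expected size is at most $1+\varepsilon$ times the minimum.*

**Proof.** Constants in this proof may depend on $\alpha$. Instances of size $O_\varepsilon(1)$ are solved by enumeration, so assume that $n$ is large. Put $s=\lceil\alpha n\rceil$, and let $S^*$ be a minimum separator. Distribute $S^*$ between its two sides so that each has at most $s$ vertices. The resulting labeling $x$ cuts at most $\Lambda|S^*|$ edges. By Lemma 3, $|S^*|=\Omega(n^{1-1/d})$.

Subdivide every edge of $G$ once to obtain $G'$. For each $v\in V$, form a unit-weight hyperedge $e_v$ from $v$ and the subdivision vertices adjacent to it. Assumptions 1 and 2 hold for $G'$, with a larger constant $\Lambda$.

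For a two-way labeling $y$ of $G'$, let $S(y)$ consist of the vertices $v$ for which $e_v$ carries both labels. Then $|S(y)|=\operatorname{cut}(y)$. Moreover, $S(y)$ contains an endpoint of every edge of $G$ whose endpoints have different labels.

Extend $x$ to $G'$ by giving each subdivision vertex the label of an endpoint outside $S^*$, if there is one, and any label otherwise. Then $S(x)\subseteq S^*$.

Let $\rho=\varepsilon n^{1/d}$. Let $K_2\ge1$ bound the constant in Lemma 5 for $G$ with its edges as hyperedges. Apply Theorem 1 to $G'$ with $r=\rho/K_2$. There are $O_\varepsilon(1)$ multinodes. By enumeration, find a coarse two-way labeling $y$ minimizing
$$\operatorname{cut}(y)+\operatorname{over}(y|_V)/r.$$
By Theorem 1, the expected minimum is at most $(1+\varepsilon)|S^*|$.

Rebalance $y|_V$ by Lemma 5. Add to $S(y)$ one endpoint of every edge that has become cut. The resulting set meets every cut edge of a balanced labeling, so it is an $\alpha$-separator. Its expected size is at most $(1+\varepsilon)|S^*|+O(\rho^{d-1})$. Since $\rho^{d-1}=O(\varepsilon|S^*|)$, rescaling $\varepsilon$ completes the proof. ■

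## 4 Concluding Remarks

On quasi-uniform meshes of a regular domain, a coarse graph with $O_\varepsilon(p)$ vertices retains a nearly optimal $p$-way partition, up to a small imbalance that is cheap to repair. Both the coarse graph and the partition can be found in expected linear time. This confirms the central thesis of [19] for these meshes, in every fixed dimension, for a coarsening guided by minimum cuts.

The result does not certify existing codes. Our dependence on $1/\varepsilon$ is a tower of exponentials of fixed height, and we have run no experiments. Theorem 3 shows that heavy-edge matching has no comparable guarantee on the whole class. The behavior of matching heuristics on unweighted tetrahedral meshes remains unproved.

Geometry enters the proofs of Theorems 1, 2 and 4 only through the volume bounds (1) and Lemma 2. It would be useful to know which graded meshes admit analogous estimates, and whether the dependence on $1/\varepsilon$ can be made practical.

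## References

[1] L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

[2] R. Andersen and K. J. Lang. An algorithm for improving graph partitions. In *SODA*, 2008.

[3] K. Andreev and H. Räcke. Balanced graph partitioning. *Theory of Computing Systems*, 39, 2006.

[4] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45, 1998.

[5] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In *FOCS*, 2023.

[6] T. Bui and C. Jones. A heuristic for reducing fill in sparse matrix factorization. In *6th SIAM Conference on Parallel Processing for Scientific Computing*, 1993.

[7] G. Călinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing*, 34, 2005.

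[8] J. Cheeger, B. Kleiner, and A. Naor. Compression bounds for Lipschitz maps from the Heisenberg group to $L_1$. *Acta Mathematica*, 207, 2011.

[9] A. E. Feldmann. Fast balanced partitioning is hard even on grids and trees. *Theoretical Computer Science*, 485, 2013.

[10] A. E. Feldmann and L. Foschini. Balanced partitions of trees and applications. *Algorithmica*, 71, 2015.

[11] K. Fox, P. N. Klein, and S. Mozes. A polynomial-time bicriteria approximation scheme for planar bisection. In *STOC*, 2015.

[12] N. García Trillos, D. Slepčev, J. von Brecht, T. Laurent, and X. Bresson. Consistency of Cheeger and ratio graph cuts. *Journal of Machine Learning Research*, 17, 2016.

[13] L. Gottesbüren, N. Maas, D. Rosch, P. Sanders, and D. Seemaier. Linear-time multilevel graph partitioning via edge sparsification. arXiv:2504.17615, 2025.

[14] T. Hagerup, J. Katajainen, N. Nishimura, and P. Ragde. Characterizing multiterminal flow networks and computing flows in networks of small treewidth. *Journal of Computer and System Sciences*, 57, 1998.

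[15] S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM Journal on Computing*, 35, 2006.

[16] B. Hendrickson and R. Leland. A multilevel algorithm for partitioning graphs. In *Supercomputing*, 1995.

[17] M. R. Henzinger, P. Klein, S. Rao, and S. Subramanian. Faster shortest-path algorithms for planar graphs. *Journal of Computer and System Sciences*, 55, 1997.

[18] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32, 1985.

[19] G. Karypis and V. Kumar. Analysis of multilevel graph partitioning. Technical Report 95-037, University of Minnesota, 1995. Short version in *Supercomputing*, 1995.

[20] G. Karypis and V. Kumar. A fast and high quality multilevel scheme for partitioning irregular graphs. *SIAM Journal on Scientific Computing*, 20, 1998.

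[21] E. L. Lawler. Cutsets and partitions of hypergraphs. *Networks*, 3, 1973.

[22] H. Le. Planar graphs embed into graphs with treewidth $O(\log n/\epsilon)$. arXiv:2611.31072, 2026.

[23] H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Mathematics of Operations Research*, 8, 1983.

[24] G. L. Miller, S.-H. Teng, W. Thurston, and S. A. Vavasis. Geometric separators for finite-element meshes. *SIAM Journal on Scientific Computing*, 19, 1998.

[25] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *STOC*, 2008.

[26] P. Sanders and C. Schulz. Engineering multilevel graph partitioning algorithms. In *ESA*, 2011.

[27] H. D. Simon and S.-H. Teng. How good is recursive bisection? *SIAM Journal on Scientific Computing*, 18, 1997.

[28] D. A. Spielman and S.-H. Teng. Spectral partitioning works: planar graphs and finite element meshes. *Linear Algebra and its Applications*, 421, 2007.
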